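# A Gap Theorem for the Logarithm-Exponential Relaxation of Analytic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which speeds the logarithm-exponential partial smoothing of a mathematical program with complementarity constraints (MPCC) can converge, and what the speed reveals about the limit. The data are assumed to be real analytic. Without any constraint qualification, we prove that along bounded branches of KKT points or local minimizers the objective error is zero, exponentially small, or asymptotic to a member of an explicit family of power-logarithmic functions. Every member of the family occurs, and no rate lies between the polynomial and the exponential ones. The gap also gives a first-order test for strong stationarity. Under MPCC-MFCQ, if the subproblems are solved to exponentially small tolerances, a complementarity violation below a problem-dependent power of the smoothing parameter $\varepsilon$ forces the limit to be strongly stationary. For affine constraints and a quadratic objective, the sharp condition is a violation of order $o(\varepsilon^2\ln(1/\varepsilon))$, and exact KKT points then need no constraint qualification.

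## 1. Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G(x)\ge 0,\quad H(x)\ge 0,\quad G(x)^TH(x)=0,
\end{aligned}\tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, and $G,H:\mathbb R^n\to\mathbb R^l$, $l\ge1$, are real analytic. The usual constraint qualifications fail for (1) (see [1, 2]), so special methods have been designed for it. They include relaxation methods [3–6], smoothing methods [7–10], and algorithms aimed at B-stationarity [11, 12].

Chen and Wan [13] keep the sign constraints and smooth only the last equation of (1). Their function $G_i+H_i-\varepsilon\ln(e^{G_i/\varepsilon}+e^{H_i/\varepsilon})$ equals

$$
\phi_{\varepsilon,i}(x)=-\varepsilon\ln\left(e^{-G_i(x)/\varepsilon}+e^{-H_i(x)/\varepsilon}\right),\tag{2}
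$$

and their subproblem is

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\quad G(x)\ge 0,\quad H(x)\ge 0,\\
& \phi_{\varepsilon,i}(x)\le 0,\quad i=1,\dots,l.
\end{aligned}\tag{3}
$$

The same relaxation appears in Haddou [14], who traces it to the entropic regularization in [9]. The algorithm in [13] divides $\varepsilon$ by ten until the constraint violation is small. Of its 44 reported runs, 42 stop after at most three subproblems, and the other two need seven. This suggests a question: *which speeds are possible, and does a high speed say anything about the limit point?*

The available theory leaves this open. The M-stationarity theorem in [13] assumes that the multiplier of $\phi_{\varepsilon,i}\le0$ vanishes whenever $G_i,H_i>0$. Since $\phi_{\varepsilon,i}=0$ forces $G_i,H_i>0$, it covers only the case in which all these multipliers are zero. For related schemes, strongly stationary limits are obtained in [3, 8, 10] from MPCC-LICQ, second-order conditions, and a further nondegeneracy assumption. Inexact subproblem solutions weaken the guarantees of several schemes [5]. Rates are proved in [14, 15] near a point that is already assumed to be strongly stationary and to satisfy a second-order sufficient condition. Outside complementarity, entropic penalties converge exponentially for linear and concave quadratic programs, but may converge only linearly for other quadratic programs [16, 17]. We know of no earlier result that excludes the intermediate rates.

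Our answer has two parts.

1. Suppose that approximate KKT points of (3), computed to exponentially small tolerances, tend to a point that satisfies MPCC-MFCQ but is not strongly stationary. Then the violation and the objective error are both at least a fixed power of $\varepsilon$. For affine constraints and an affine or quadratic objective, we find the sharp lower bound on the violation (Theorem 8). No second-order condition or strict complementarity is used.
2. With no constraint qualification, the objective error along a bounded branch of KKT points or local minimizers is zero, or $e^{-(c+o(1))/\varepsilon}$ with $c>0$, or asymptotic to one of the functions (21) (Theorem 14). For each $l$, all of these possibilities occur for polynomial problems (Theorem 20).

Both parts fail for $C^\infty$ data. The gap in the objective error also disappears if $\phi_{\varepsilon,i}\le0$ is replaced by $\phi_{\varepsilon,i}=0$, so it depends on the smoothing being partial.

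The tools are known. Differentiation in monomial coordinates is a classical route to Łojasiewicz inequalities (see [18]). O-minimality has been applied to central and critical paths in [19, 20], and central paths are studied in logarithmic coordinates in [21].

Section 2 collects definitions and tools. Section 3 proves the two main theorems, Section 4 shows their sharpness, and Section 5 concludes.

We write $\mathcal F$ and $\mathcal F_\varepsilon$ for the feasible sets of (1) and (3). We put $\operatorname{vio}(x)=\max_i|\min\{G_i(x),H_i(x)\}|$, the complementarity part of the stopping criterion in [13]. For positive quantities, $a\lesssim b$ means $a=O(b)$, $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\sim b$ means $a/b\to1$. Finally, $L_0=1$, $L_1=\ln(1/\varepsilon)$, and $L_{j+1}=\ln L_j$ for $j\ge1$.

## 2. Preliminaries and the Partly Smoothed Problem

We begin with the stationarity concepts. Inexactness is measured as in [5].

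*Definition 1.* Let $\delta\ge0$. A point $x$ is a *$\delta$-KKT point* of (3) if it violates no constraint by more than $\delta$ and there are $\mu\in\mathbb R^p$ and $\lambda,\alpha,\beta,\gamma\ge0$ such that, at $x$,

$$
\begin{gathered}
\Big\|\nabla f+\sum_j\lambda_j\nabla g_j+\sum_j\mu_j\nabla h_j-\sum_i\big(\alpha_i\nabla G_i+\beta_i\nabla H_i-\gamma_i\nabla\phi_{\varepsilon,i}\big)\Big\|\le\delta,\\
|\lambda_jg_j|,\ |\alpha_iG_i|,\ |\beta_iH_i|,\ |\gamma_i\phi_{\varepsilon,i}|\le\delta\quad\text{for all } i,j.
\end{gathered}\tag{4}
$$

For $\delta=0$ this is a KKT point. A *critical point* of (3) is a KKT point or a local minimizer.

For $x^*\in\mathcal F$, let $I_{+0}$, $I_{0+}$, and $I_{00}$ be the sets of indices with $G_i(x^*)>0$, with $H_i(x^*)>0$, and with $G_i(x^*)=H_i(x^*)=0$, respectively.

*Definition 2* (see [2, 4]). A point $x^*\in\mathcal F$ is *strongly stationary* (S-stationary) if, at $x^*$,

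$$
\nabla f+\sum_j\lambda_j\nabla g_j+\sum_j\mu_j\nabla h_j-\sum_i\big(\bar\alpha_i\nabla G_i+\bar\beta_i\nabla H_i\big)=0,\tag{5}
$$

where $\lambda\ge0$, $\lambda^Tg(x^*)=0$, $\bar\alpha_i=0$ on $I_{+0}$, $\bar\beta_i=0$ on $I_{0+}$, and $\bar\alpha_i,\bar\beta_i\ge0$ on $I_{00}$.

Consider the gradients of those functions $g_j,h_j,G_i,H_i$ that vanish at $x^*$. *MPCC-LICQ* holds if they are linearly independent. *MPCC-MFCQ* holds if they admit no nontrivial linear relation in which the coefficients of the $\nabla g_j$ are nonnegative.

Next, for $s>0$ put

$$
\omega(s)=-\ln(1-e^{-s}),\qquad \theta(s)=\frac{(e^s-1)\,\omega(s)}{s}.
$$

The function $\omega$ is decreasing and $\omega(\ln2)=\ln2$. For $G_i>0$, the constraint $\phi_{\varepsilon,i}\le0$ reads $H_i\le\varepsilon\omega(G_i/\varepsilon)$. We abbreviate $\phi_i=\phi_{\varepsilon,i}(x)$ and set

$$
\eta_i=e^{(\phi_i-G_i)/\varepsilon},\qquad \zeta_i=e^{(\phi_i-H_i)/\varepsilon},\qquad s_i=\frac{\max\{G_i,H_i\}-\phi_i}{\varepsilon}.
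$$

**Lemma 3.** *The following statements hold at every $x$.*

*(a) $\eta_i+\zeta_i=1$ and $\nabla\phi_{\varepsilon,i}=\eta_i\nabla G_i+\zeta_i\nabla H_i$. Moreover, $H_i-\phi_i\ge\varepsilon\eta_i$ and $G_i-\phi_i\ge\varepsilon\zeta_i$.*

*(b) If $G_i\ge H_i$, then $s_i\ge\ln2$, $\eta_i=e^{-s_i}$, $G_i=\phi_i+\varepsilon s_i$, and $H_i=\phi_i+\varepsilon\omega(s_i)$. In particular, $0\le\varepsilon s_i-(G_i-H_i)\le\varepsilon\ln2$. The case $H_i\ge G_i$ is symmetric.*

*(c) For $s\ge\ln2$, we have $e^{-s}\le\omega(s)\le2e^{-s}$ and $1/(2s)\le\theta(s)\le2/s$.*

*Proof.* The identities follow from (2). Also $H_i-\phi_i=-\varepsilon\ln(1-\eta_i)\ge\varepsilon\eta_i$, and likewise for $G_i$. In (b), $\eta_i\le\zeta_i$ gives $\eta_i\le1/2$. Part (c) follows from $t\le-\ln(1-t)\le2t$ on $[0,1/2]$. □

We use two results of analytic geometry. The first is local resolution of singularities, applied to the product of the nonzero functions of the family. The second is the Łojasiewicz inequality.

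**Lemma 4** (see [22, Theorem 4.4] and [23]). *Let $X\subset\mathbb R^{n'}$ be compact.*

*(a) Let $\mathcal A$ be a finite family of real analytic functions on $\mathbb R^{n'}$. There are finitely many maps $\psi$, analytic near $[-1,1]^{n'}$, such that the sets $\psi([-\frac12,\frac12]^{n'})$ cover $X$ and each $F\circ\psi$, $F\in\mathcal A$, is either zero or a monomial times a nowhere vanishing analytic function.*

*(b) If $R$ is real analytic on $\mathbb R^{n'}$ and has a nonempty zero set $Z$, there are $C,c>0$ such that $\operatorname{dist}(z,Z)\le C|R(z)|^{c}$ on $X$.*

Below, *definable* refers to the structure $\mathbb R_{\mathrm{an},\exp}$, generated over the real field by the exponential function and the restrictions of analytic functions to compact cubes.

**Lemma 5** (see [24, 25]). *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal. Consequently:*

*(a) A definable subset of $\mathbb R$ is finite or contains an interval. A definable family of nonempty sets has a definable selection.*

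*(b) A definable function of one variable is piecewise $C^1$. As $\varepsilon\downarrow0$, it has eventually constant sign and a limit in $[-\infty,\infty]$.*

*(c) A definable subset of $(0,1)\times\mathbb R$ with finite fibers is, over some interval $(0,\bar\varepsilon)$, a finite union of graphs of definable functions.*

By (b), two positive definable functions satisfy $a=o(b)$, $b=o(a)$, or $a\sim Cb$ with $C>0$.

*Remark 6* (monomial coordinates). Take a sequence in $X$, or a definable curve in $X$ with parameter $\varepsilon$. Pass to a subsequence, or to small $\varepsilon$. Then it lifts, definably in the second case, through a single map $\psi$ of Lemma 4 to points $t\to t^*$ whose coordinates have constant signs. Reflect the negative coordinates and delete the zero ones. The lift now lies in an open cube $T=(0,1)^{n''}$, and each $F\in\mathcal A$, regarded as a function of $t$, is positive, negative, or identically zero on $T$.

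Let $K=\{r:t_r^*=0\}$, and put $y_r=-\ln t_r\to\infty$ for $r\in K$. If $F$ is not zero on $T$, let $\operatorname{ord}F\in\mathbb Z_+^K$ be the vector of exponents of these coordinates in its monomial. Along the lift,

$$
-\ln|F|=(\operatorname{ord}F)\cdot y+O(1),\qquad 
t_r\frac{\partial F}{\partial t_r}=F\,\big((\operatorname{ord}F)_r+O(e^{-y_r})\big)\quad(r\in K).\tag{6}
$$

Thus $F\to0$ exactly when $\operatorname{ord}F\neq0$. If $F$ is zero on $T$, the second formula still holds with $\operatorname{ord}F=0$.

## 3. Convergence Analysis and a Test for Strong Stationarity

Given a positive sequence $\varepsilon_k\to0$, call a sequence *negligible* if it is $O(e^{-c/\varepsilon_k})$ for some $c>0$. We first consider sequences such that

$$
x^k\to x^*,\qquad x^k\text{ is a }\delta_k\text{-KKT point of (3) with }\varepsilon=\varepsilon_k,\qquad \delta_k\text{ is negligible}.\tag{7}
$$

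Then $x^*\in\mathcal F$ by Lemma 3. We often omit the index $k$.

**Lemma 7.** *Assume (7).*

*(a) If MPCC-MFCQ holds at $x^*$, then (4) holds, with another negligible tolerance, for multipliers whose norms are eventually bounded by a constant depending only on the data and $x^*$.*

*(b) If $g,h,G,H$ are affine and $\delta_k=0$, then the multipliers can be chosen bounded along a subsequence.*

*Proof.* (a) Let $b=\min\{\beta_i,\gamma_i\}$. By Lemma 3(a) and (4), $b\varepsilon\eta_i\le b(H_i-\phi_i)\le2\delta$. Subtracting $b$ from both $\beta_i$ and $\gamma_i$ therefore changes the gradient in (4) by $b\eta_i(\nabla H_i-\nabla G_i)=O(\delta/\varepsilon)$. Treat $\alpha_i$ and the new $\gamma_i$ in the same way. We may thus assume $\alpha_i\gamma_i=\beta_i\gamma_i=0$.

Put $\bar\alpha_i=\alpha_i-\gamma_i\eta_i$ and $\bar\beta_i=\beta_i-\gamma_i\zeta_i$. The vectors $(\lambda,\mu,\bar\alpha,\bar\beta)$ and $(\lambda,\mu,\alpha,\beta,\gamma)$ now have the same $1$-norm $M_k$. Since $\eta_i\to0$ on $I_{+0}$ and $\zeta_i\to0$ on $I_{0+}$, the entries of the first vector that belong to functions not vanishing at $x^*$ are $o(1+M_k)$. Hence MPCC-MFCQ and (4) give

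$$
cM_k\le\|\nabla f(x^*)\|+o(1+M_k),
$$

where $c>0$ depends only on the gradients at $x^*$.

(b) Keep $\gamma$. By Carathéodory's theorem, choose the other multipliers so that the gradients in their support are linearly independent. Pass to a subsequence on which all supports are fixed and $(\eta,\zeta)\to(\eta^*,\zeta^*)$.

If the multipliers are unbounded, divide the KKT equation by their norm and take a limit. This gives a nontrivial relation among the constraint gradients, with coefficients $\tilde\gamma_i\ge0$ on the vectors $\eta_i^*\nabla G_i+\zeta_i^*\nabla H_i$. Multiply it by $x^k-x^*$ for one fixed $k$. The other constraints in the relation vanish at both points, and $\eta_i^*G_i(x^*)=\zeta_i^*H_i(x^*)=0$. Thus

$$
\sum_i\tilde\gamma_i\big(\eta_i^*G_i(x^k)+\zeta_i^*H_i(x^k)\big)=0.
$$

On the support of $\gamma$ we have $G_i(x^k),H_i(x^k)>0$. So $\tilde\gamma=0$, which contradicts the linear independence. □

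We can now show that a point which is not S-stationary can only be approached slowly.

**Theorem 8.** *Let the data be real analytic, let (7) hold, and suppose that $x^*$ is not S-stationary.*

*(a) If MPCC-MFCQ holds at $x^*$, there is an integer $N$, depending only on the data and $x^*$, such that for all large $k$*

$$
\operatorname{vio}(x^k)\ge\varepsilon_k^N\qquad\text{and}\qquad f(x^*)-f(x^k)\ge\varepsilon_k^N .
$$

*(b) Let $g,h,G,H$ be affine, and assume either MPCC-MFCQ at $x^*$ or $\delta_k=0$ for all $k$. Then*

$$
\liminf_{k\to\infty}\frac{\operatorname{vio}(x^k)}{\varepsilon_k^2\ln(1/\varepsilon_k)}>0\quad\text{if $f$ is quadratic},\qquad
\liminf_{k\to\infty}\frac{\operatorname{vio}(x^k)}{\varepsilon_k}>0\quad\text{if $f$ is affine}.
$$

*Proof.* It suffices to show that every subsequence has a further subsequence with the stated properties, so we pass to subsequences freely. By Lemma 7, we may assume that the multipliers converge, as do $\eta$ and $\zeta$. Exchanging the names $G_i$ and $H_i$ where necessary, assume that $G_i(x^k)\ge H_i(x^k)$ for all $i$.

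If $\gamma_i\to0$ for all $i\in I_{00}$, the limit of (4) shows that $x^*$ is S-stationary. Hence some $\gamma_i$ with $i\in I_{00}$ has a positive limit. Put

$$
P_i=\gamma_i\,\varepsilon s_ie^{-s_i},\qquad P=\sum_{i\in I_{00}}P_i.\tag{8}
$$

By Lemma 3(b), $\varepsilon s_i\to0$ on $I_{00}$. Therefore $P\ge e^{-o(1/\varepsilon)}$, and every negligible sequence is $o(P)$.

*Step 1: projection onto a set independent of $\varepsilon$.* List the components of $g,h,G,H$ as $F_1,F_2,\dots$. Let $Z$ be the set of points $z=(x,\nu,\xi,\chi)$ satisfying

$$
\nabla f+\sum_j\nu_j\nabla F_j+\sum_{i\in I_{00}}(\xi_i\nabla G_i+\chi_i\nabla H_i)=0,\qquad \nu_jF_j=0\ \text{ for all }j,\tag{9}
$$

and let $R$ be the sum of the squares of these equations.

Define $z^k$ by $x=x^k$ and by $\xi_i=\gamma_i\eta_i$, $\chi_i=\gamma_i\zeta_i$ for $i\in I_{00}$, collecting all remaining coefficients of (4) in $\nu$. For $i\notin I_{00}$, both $\eta_i$ and $\gamma_iH_i=\gamma_i\phi_i+\gamma_i\varepsilon\omega(s_i)$ are negligible. Together with (4), this shows that $R(z^k)$ is negligible. Thus $z^k\to z^*\in Z$, and Lemma 4(b) gives $\hat z^k\in Z$ at negligible distance from $z^k$. A hat will denote evaluation at $\hat z^k$. By Lemma 3(b) and $|\gamma_i\phi_i|\le\delta$,

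$$
\hat\xi_i\hat G_i=P_i+o(P),\qquad \hat\chi_i\hat H_i=\theta(s_i)P_i+o(P)\qquad(i\in I_{00}).\tag{10}
$$

Assume that $P_i/P\to\pi_i$ and $\theta(s_i)\to\theta_i$, and let $J=\{i\in I_{00}:\pi_i>0\}$. Then $\sum_{i\in J}\pi_i=1$. For $i\in J$ we have $\gamma_i\ge e^{-o(1/\varepsilon)}$, so $\phi_i$ is negligible. Hence, for $i\in J$ and large $k$,

$$
\hat G_i\sim\varepsilon s_i,\qquad \operatorname{vio}(x^k)\ge H_i(x^k)\ge\tfrac12\varepsilon e^{-s_i}.\tag{11}
$$

If in addition $\theta_i>0$, then $s_i$ is bounded and $\hat H_i\asymp\hat G_i$.

*Step 2: monomial coordinates.* Let $D=f(x^*)-f$. Apply Remark 6 to the sequence $\hat z^k$ and the family consisting of $R$, $D$, and all $\nu_j$ and $F_j$. Let $N_0$ bound the degrees of the monomials of $D$ in the finitely many charts. In case (a), Lemma 7 allows us to choose the compact set $X$, and hence $N_0$, independently of the sequence.

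On $T$ we have $R=0$, and for each $j$ one of $\nu_j$ and $F_j$ vanishes identically. So (9) gives

$$
dD=\sum_{i\in I_{00}}(\xi_i\,dG_i+\chi_i\,dH_i)\quad\text{on }T.
$$

Write $w=\operatorname{ord}D$, $u_i=\operatorname{ord}G_i$, and $u_i'=\operatorname{ord}H_i$. By (6) and (10),

$$
\frac{\hat D}{P}\,(w+o(1))\longrightarrow\sum_{i\in J}\pi_i(u_i+\theta_iu_i').\tag{12}
$$

For $i\in J$ we have $u_i\ne0$, and also $u_i'\neq0$ if $\theta_i>0$. The right side of (12) is therefore nonnegative and nonzero. So $D$ is not zero on $T$, and $w\ne0$ because $\hat D\to0$. It follows that $\hat D/P$ has a limit $\tau\in(0,\infty)$, and that the right side of (12) equals $\tau w$. By (6) and (11),

$$
P\asymp\hat D\asymp\prod_{i\in J}(\varepsilon s_i)^{\pi_i(1+\theta_i)/\tau},\qquad E:=\frac1\tau\sum_{i\in J}\pi_i(1+\theta_i)\le\|w\|_1\le N_0 .
$$

Let $s$ be the smallest of the $s_i$, $i\in J$. Since $\gamma$ is bounded and $P_i\asymp P$ on $J$,

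$$
\varepsilon s\,e^{-s}\gtrsim P\asymp\hat D\gtrsim(\varepsilon s)^{E}\gtrsim\varepsilon^{N_0}.\tag{13}
$$

As $\varepsilon s\to0$, (11) and (13) give $\operatorname{vio}(x^k)\gtrsim\varepsilon^{N_0+1}$. Also, $f(x^*)-f(x^k)$ differs negligibly from $\hat D$. This proves (a) with $N=N_0+2$.

*Step 3: affine constraints.* For (b), we may assume $\operatorname{vio}(x^k)=o(\varepsilon)$. Then $s_i\to\infty$ whenever $\phi_i$ is negligible. This applies to $i\in J$ and to all $i$ with $\lim\gamma_i>0$. Hence $\theta_i=0$ on $J$, and $\xi^*=0$. By (10), $\hat\chi_i\hat H_i=o(P)$ for all $i\in I_{00}$, and so $\chi_i^*\hat H_i=o(P)$ as well.

For each $j$, either $\nu_j$ vanishes at both $\hat z^k$ and $z^*$, or $F_j$ does. Multiply the first equation of (9), at each of these two points, by $\hat x-x^*$. Since the constraints are affine,

$$
-\nabla f(\hat x)^T(\hat x-x^*)=P+o(P),\qquad -\nabla f(x^*)^T(\hat x-x^*)=o(P).\tag{14}
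$$

If $f$ is affine, the two left sides coincide. This is a contradiction, so $\operatorname{vio}(x^k)=o(\varepsilon)$ is impossible.

If $f$ is quadratic, $\hat D$ is the mean of the two left sides. Thus $\tau=1/2$ and $E=2$, and (13) gives $e^{-s}\gtrsim\varepsilon s$. When $s\ge L_1/2$, this yields $e^{-s}\gtrsim\varepsilon L_1$. When $s<L_1/2$, we have $e^{-s}>\sqrt\varepsilon$. In both cases (11) gives $\operatorname{vio}(x^k)\gtrsim\varepsilon^2L_1$. □

*Remark 9.* Consider a problem with affine constraints and a quadratic objective. By Theorem 8, if KKT points of (3) satisfy $\operatorname{vio}(x^k)=O(\varepsilon_k^2)$, then all their accumulation points are S-stationary. The condition is sufficient but not necessary. For $f=x_1^2+x_2^2-4x_1x_2$, $G=x_1$, and $H=x_2$, the KKT points $x_1=x_2=\varepsilon\ln2$ tend to the S-stationary origin.

We now determine the possible rates, without a constraint qualification. Fix a closed ball $B$, and let $\mathcal C(\varepsilon)$ be the set of critical points of (3) lying in $B$. These sets form a definable family.

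**Lemma 10.** *For small $\varepsilon$, the set $f(\mathcal C(\varepsilon))$ consists of the values of finitely many definable functions of $\varepsilon$.*

*Proof.* By Lemma 5(c), it suffices to show that $f(\mathcal C(\varepsilon))$ is finite for fixed $\varepsilon$. Otherwise there is a $C^1$ curve $x(\tau)\in\mathcal C(\varepsilon)$ on an open interval with $f(x(\tau))=\tau$. Its points are not local minimizers, so they are KKT points. Along a feasible curve, every active constraint has derivative zero. The KKT equation then gives $df(x(\tau))/d\tau=0$, a contradiction. □

Let $v$ be one of these functions. Choose a definable curve $x(\varepsilon)\in\mathcal C(\varepsilon)$ with $f(x(\varepsilon))=v(\varepsilon)$. It converges to some $x^*\in\mathcal F$. Put $D=f(x^*)-f$ and $\Delta(\varepsilon)=D(x(\varepsilon))$. In Lemmas 11–13 we assume that $\Delta\ne0$ for small $\varepsilon$.

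After renaming, $G_i\ge H_i$ along the curve. Apply Remark 6 to the curve and to the functions $D,g_j,h_j,G_i,H_i$, and $G_i-H_i$. Put

$$
w=\operatorname{ord}D\neq0,\qquad u_i=\operatorname{ord}G_i,\qquad d_i=\operatorname{ord}H_i-\operatorname{ord}G_i .
$$

**Lemma 11.** *We have $\Delta>0$. There are a nonempty index set $A$ and positive definable functions $\rho_i,\sigma_i$, $i\in A$, with the following properties. For $i\in A$, we have $G_i=\varepsilon s_i$, $d_i\ge0$, $\sigma_i\asymp\rho_i/s_i$, and*

$$
u_i\cdot y=L_1-\ln s_i+O(1),\qquad d_i\cdot y=s_i+\ln s_i+O(1).\tag{15}
$$

*Moreover, with $\rho=\sum_{i\in A}\rho_i$,*

$$
w_r=\sum_{i\in A}(\rho_iu_{ir}+\sigma_id_{ir})+O\big((1+\rho)e^{-y_r}\big)\qquad(r\in K).\tag{16}
$$

*Proof.* The constraints $g\le0$, $h=0$, $G\ge0$, $H\ge0$ hold throughout $T$, and those active on the curve vanish identically on $T$. Hence, at the lifted point $t(\varepsilon)$,

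$$
\gamma_0\,dD=\sum_i\gamma_i\big(e^{-s_i}dG_i+(1-e^{-s_i})\,dH_i\big),\qquad\gamma_i\phi_i=0,\tag{17}
$$

for some nonzero $(\gamma_0,\gamma)\ge0$. For a KKT point, this is the pullback of the KKT equation. For a local minimizer, it is the Fritz John condition for maximizing $D$ on the open set $T$ subject to $\phi_i\le0$. Choose the multipliers definably, and let $A=\{i\ge1:\gamma_i>0\}$, which is constant for small $\varepsilon$.

For $i\in A$, we have $G_i=\varepsilon s_i$ and $H_i=\varepsilon\omega(s_i)$ along the curve. Evaluate (17) on $t'(\varepsilon)$. The terms containing $s_i'$ cancel, and with $P_i$ as in (8) we obtain

$$
\gamma_0\,\varepsilon\Delta'(\varepsilon)=\sum_{i\in A}P_i\,(1+\theta(s_i)).\tag{18}
$$

If $\gamma_0=0$, this forces $\gamma=0$. So we may take $\gamma_0=1$. Since $\Delta\to0$ and $\Delta\neq0$, it follows that $A\ne\emptyset$ and $\Delta>0$.

Put $\rho_i=P_i(1+\theta(s_i))/\Delta$ and $\sigma_i=P_i\theta(s_i)/\Delta$. Lemma 3(c) gives $\sigma_i\asymp\rho_i/s_i$. Since $0<H_i\le G_i$ on all of $T$, we have $d_i\ge0$. Formulas (15) follow from (6) and Lemma 3(c). Multiplying the $r$th component of (17) by $t_r/\Delta$ and using (6) gives (16). □

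The function $\rho$ either tends to infinity or is bounded. These two cases lie on the two sides of the gap.

**Lemma 12.** *If $\rho\to\infty$, then $\varepsilon\ln\Delta\to-c$ for some $c\in(0,\infty)$.*

*Proof.* Let $A_0=\{i\in A:u_i=0\}$. For $i\in A_0$ we have $\varepsilon s_i\to G_i(x^*)>0$, and for $i\in A\setminus A_0$ we have $\varepsilon s_i\to0$. All terms of the sum in (16) are nonnegative, so $\rho_i=o(\rho)$ for $i\in A\setminus A_0$. Hence $\sum_{i\in A_0}\sigma_i\asymp\varepsilon\rho$.

Let $K'=\{r\in K:\varepsilon y_r\not\to0\}$. By (15), each $u_i$ with $i\in A$ vanishes on $K'$, and $d_i$ vanishes on $K'$ exactly when $i\notin A_0$. Also $e^{-y_r}=o(\varepsilon)$ on $K'$. Thus (16) becomes

$$
w_r=\sum_{i\in A_0}\sigma_id_{ir}+o(\varepsilon\rho)\qquad(r\in K').
$$

Summing over $K'$ shows that $\varepsilon\rho$ is comparable to the constant $\sum_{r\in K'}w_r$, which must therefore be positive. So the $\sigma_i$, $i\in A_0$, have finite limits $\bar\sigma_i$, not all zero, and $w_r=\sum_{i\in A_0}\bar\sigma_id_{ir}$ on $K'$. By (6) and (15),

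$$
-\varepsilon\ln\Delta=\sum_{i\in A_0}\bar\sigma_i\,\varepsilon\, d_i\cdot y+o(1)\longrightarrow\sum_{i\in A_0}\bar\sigma_iG_i(x^*)>0.\qquad\square
$$

For bounded $\rho$, put $\kappa_i=1+|\ln\rho_i|$. Call $i\in A$ *essential* if $s_i\to\infty$ and $\kappa_i=o(\ln s_i)$.

**Lemma 13.** *Let $\rho$ be bounded. Each essential index $i$ can be assigned an integer level $j(i)\ge1$ such that*

$$
\ln s_i=L_{j(i)+1}+O(\kappa_i),\tag{19}
$$

*and such that, whenever $j(i)\ge2$, some essential index has level $j(i)-1$.*

*Proof.* We treat the essential indices in order of decreasing growth of $s_i$. Fix an essential $i$ and write $s=s_i$. Assume that levels have been assigned to all essential $i'$ with $s=o(s_{i'})$.

*Case 1: some $i'\in A$ satisfies $s=o(s_{i'})$ and $\sigma_i\lesssim\sigma_{i'}$.* Then $s_{i'}/s\lesssim\rho_{i'}/\rho_i$. In particular $\rho_i\le\rho_{i'}=O(1)$. Hence $\kappa_{i'}=O(\kappa_i)$ and $0\le\ln s_{i'}-\ln s=O(\kappa_i)$. So $i'$ is essential, and we put $j(i)=j(i')$.

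*Case 2: $\sigma_{i'}=o(\sigma_i)$ whenever $s=o(s_{i'})$.* Note that $|\ln\sigma_i|=O(\ln s)$. Let

$$
A'=\{i'\in A:\ s=O(\ln s_{i'})\ \text{ and }\ \sigma_i\lesssim\rho_{i'}\}.
$$

Each $i'\in A'$ satisfies $\kappa_{i'}=O(\ln s)=o(s)$. It is therefore essential and already has a level, and $\ln s_{i'}=L_{j(i')+1}+o(s)$. We claim that $s\asymp L_j$ for $j=1$ or for $j=j(i')+1$ with some $i'\in A'$. We can then put $j(i)=j$.

Suppose that the claim is false. Work in the real vector space of definable germs at $0^+$. Let $V$ be the span of these functions $L_j$, and let $W$ be the subspace of germs that are $o(s)$. Each nonzero element of $V$ is comparable in absolute value to one of its generators, so $s\notin V+W$. Choose a linear functional $\Pi$ with $\Pi(s)=1$ that vanishes on $V+W$. Then $\Pi(F)=\lim F/s$ whenever $F=O(s)$.

Define the constant vector $\bar y$ by $\bar y_r=\Pi(y_r)$. Using (15), we find for $i'\in A$ and $r\in K$:

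- $u_{i'}\cdot\bar y=-\Pi(\ln s_{i'})$. This is zero if $i'\in A'$ or $\ln s_{i'}=o(s)$. In the remaining case, $\rho_{i'}=o(\sigma_i)$.
- $d_{i'}\cdot\bar y=\lim s_{i'}/s$ if $s_{i'}=O(s)$. In the remaining case, $\sigma_{i'}=o(\sigma_i)$.
- $\bar y_r=0$ if $y_r=o(s)$. In the remaining case, $e^{-y_r}=o(\sigma_i)$.

The scalar product of (16) with $\bar y$ is therefore

$$
w\cdot\bar y=\sum_{i'\in A:\ s_{i'}\asymp s}\sigma_{i'}\lim\frac{s_{i'}}{s}+o(\sigma_i).\tag{20}
$$

The right side is positive for small $\varepsilon$, since the sum has positive terms and contains $\sigma_i$. It is also $O(1/s)$, so it tends to zero. The left side is constant, which is a contradiction. □

**Theorem 14.** *Let the data be real analytic, and let $B$ be a closed ball. For small $\varepsilon$, the objective values of the KKT points and local minimizers of (3) in $B$ are given by finitely many functions $v(\varepsilon)$. Each has a limit $v(0)\in f(\mathcal F\cap B)$, and $\Delta(\varepsilon)=v(0)-v(\varepsilon)$ satisfies exactly one of the following.*

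*(a) $\Delta(\varepsilon)=0$ for all small $\varepsilon$.*

*(b) $\Delta(\varepsilon)=e^{-(c+o(1))/\varepsilon}$ for some $c\in(0,\infty)$.*

*(c) There are $C>0$ and nonnegative rational numbers $q_0,\dots,q_l$, not all zero and with $q_0q_l=0$, such that*

$$
\Delta(\varepsilon)\sim C\prod_{j=0}^{l}(\varepsilon L_j)^{q_j}.\tag{21}
$$

*Proof.* By Lemmas 10–12, it remains to treat the case in which $\Delta>0$ and $\rho$ is bounded. Let $A_+$ be the set of $i\in A$ with $\bar\rho_i=\lim\rho_i>0$. For such $i$, $\kappa_i$ is bounded. If $s_i\to\infty$, then $i$ is essential, and (19) gives $s_i\asymp L_{j(i)}$. If $s_i$ is bounded, the same relation holds with $j(i)=0$.

The levels of the essential indices form an initial segment of the positive integers. So they do not exceed $l$. If level $l$ occurs, then all $l$ indices are essential and level $0$ does not occur.

For every $i\in A$ we have $\sigma_id_i\to0$. Indeed, either $s_i\to\infty$, or $s_i$ is bounded and (15) forces $d_i=0$. The limit of (16) is thus $w=\sum_{i\in A_+}\bar\rho_iu_i$. This linear system has integer data and a nonnegative solution, so it has a nonnegative rational solution $(\rho_i')$. That solution is nonzero because $w\ne0$. By (6),

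$$
\Delta\asymp\prod_{i\in A_+}G_i^{\rho_i'}\asymp\prod_{i\in A_+}(\varepsilon L_{j(i)})^{\rho_i'}.
$$

The ratio of the outer terms is definable and therefore converges. Grouping the indices by level gives (21). □

*Remark 15.* If $\mathcal F\ne\emptyset$ and (3) has global minimizers in a fixed ball for small $\varepsilon$, Theorem 14 applies to the error in the optimal value. It excludes intermediate rates such as $e^{-1/\sqrt\varepsilon}$ and $\varepsilon^{\ln(1/\varepsilon)}$, and also rates such as $\varepsilon/L_1$ and $\varepsilon L_1^2$. By Theorem 8, a limit of KKT points of type (a) or (b) is S-stationary whenever it satisfies MPCC-MFCQ.

## 4. Examples and Sharpness Results

In Examples 16–18, $n=2$, $G=x_1$, $H=x_2$, and there are no other constraints. MPCC-LICQ holds at the origin, which in each case is not S-stationary.

*Example 16* (the thresholds). Let $f=-x_2-x_1^M$ with an integer $M\ge1$. The point $x=(\varepsilon s,\varepsilon\omega(s))$ is a KKT point of (3) exactly when

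$$
M(\varepsilon s)^{M-1}(e^s-1)=1.
$$

For $M=1$ this gives $\operatorname{vio}(x)=\varepsilon\ln2$. For $M\ge2$ it gives $s\sim(M-1)L_1$ and $\operatorname{vio}(x)\asymp\varepsilon^ML_1^{M-1}$. In all cases $x\to0$. So both orders in Theorem 8(b) are attained, and no $N$ in Theorem 8(a) works for all problems. The linear order is also visible in [13, Table 2]: the violation reported for the problem scholtes4 at $\varepsilon=10^{-6}$ is $6.9315\times10^{-7}\approx\varepsilon\ln2$.

*Example 17* (the tolerance). Let $f=-x_2$, and let $\delta_k\in(0,1]$ satisfy $\varepsilon_k\ln\delta_k\to0$. Put $s_k=\max\{\ln(2/\delta_k),\varepsilon_k^{-1/2}\}$ and $x^k=(\varepsilon_ks_k,\varepsilon_k\omega(s_k))$. With $\gamma=1$, the residual in (4) is $\sqrt2e^{-s_k}\le\delta_k$. The points tend to the origin, and their violation decays faster than every power of $\varepsilon_k$. So the exponential tolerance in (7) cannot be replaced by any subexponential one, even for affine data.

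*Example 18* (analyticity). Let $f=-x_2-e^{-1/x_1}$ for $x_1>0$ and $f=-x_2$ otherwise. This function is $C^\infty$. On the curve $\phi_{\varepsilon,1}=0$, the KKT condition is

$$
x_1^{-2}e^{-1/x_1}(e^{x_1/\varepsilon}-1)=1.
$$

The left side tends to $0$ at $x_1=\sqrt\varepsilon/2$ and to $\infty$ at $x_1=2\sqrt\varepsilon$, so there is a solution between these values. At that solution, $-\ln\operatorname{vio}(x)$ and $-\ln(f(0)-f(x))$ are both comparable to $\varepsilon^{-1/2}$. Hence Theorems 8(a) and 14 fail for smooth data.

*Example 19* (full smoothing). Take $G_i=a_i$ and $H_i=b_i$, $i=1,2$, as the variables, and let

$$
f=(a_1-b_1)^2+(a_2^2-a_1)^2-b_2 .
$$

Impose $\phi_{\varepsilon,i}=0$ in place of $\phi_{\varepsilon,i}\le0$. Consider the part of this surface on which $a_1/\varepsilon\in[\frac12,1]$ and $a_2/\sqrt\varepsilon\in[\frac12,2]$. The sum of squares vanishes at an interior point and is $\gtrsim\varepsilon^2$ on the boundary, while $-\ln b_2\asymp\varepsilon^{-1/2}$ throughout. So there is an interior local minimizer with $-\ln(f(0)-f)\asymp\varepsilon^{-1/2}$. These minimizers tend to the origin, which satisfies MPCC-LICQ and is not S-stationary. Thus full smoothing has no gap in the objective error, even for polynomial data.

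Finally, no entry of the list in Theorem 14 can be removed.

**Theorem 20.** *Fix $l\ge1$. Each alternative of Theorem 14, with any admissible values of $c$, $C$, and $q_0,\dots,q_l$, is the error in the optimal value for some polynomial MPCC with $l$ complementarity pairs and compact sets $\mathcal F_\varepsilon$. In case (c), if the $q_j$ are integers with sum at least five, the problem can be chosen to satisfy MPCC-LICQ at every feasible point.*

*Proof.* For (a) and (b), minimize $x_2$ and $-x_2$, respectively, subject to $x_1=c$, with $G_i=x_1$ and $H_i=x_2$ for all $i$. The errors are $0$ and $\varepsilon\omega(c/\varepsilon)$.

For (c), first let the $q_j$ be integers with sum at least five. Index the pairs by $j=1,\dots,l$ if $q_0=0$, and by $j=0,\dots,l-1$ otherwise. Take variables $G_j=a_j$ and $H_j=b_j$ with upper bounds $1/4$, and put

$$
\begin{gathered}
r_0=a_0^2-b_0^2,\qquad r_1=a_1^2-b_1,\qquad r_j=a_j^2-a_{j-1}b_j\quad(j\ge2),\\
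f=\sum_jr_j^2-\prod_ja_j^{q_j},
\end{gathered}\tag{22}
$$

where $j$ runs over the chosen indices. MPCC-LICQ holds on $\mathcal F$.

Suppose that $f<0$ at a point of $\mathcal F_\varepsilon$, and let $\bar a=\max_ja_j>0$. Then $|r_j|\le\bar a^{5/2}\le\bar a^2/2$ for all $j$. An index with $a_j=\bar a$ thus has $b_j\ge\bar a^2/2$. Such a point is not in $\mathcal F$, so the optimal value of the MPCC is $f(0)=0$.

Moreover, $\bar a^2\le2\varepsilon\omega(\bar a/\varepsilon)$. By Lemma 3(c), this forces $\bar a\le\varepsilon L_1$ for small $\varepsilon$, and so $r_j=o(\varepsilon^2)$ uniformly. With $\tilde a_j=a_j/\varepsilon$, and disregarding coordinates that are zero, we get

$$
\tilde a_0^2\le\omega(\tilde a_0)^2+o(1),\qquad \tilde a_1\le L_1,\qquad \tilde a_j^2\le \tilde a_{j-1}\,\omega(\tilde a_j)+o(1)\quad(j\ge2).
$$

The first inequality gives $\tilde a_0\le\ln2+o(1)$. If $\tilde a_{j-1}\le L_{j-1}$ and $\tilde a_j>L_j$, the last gives $L_j^2\le2+o(1)$, which is false for small $\varepsilon$. So $\tilde a_j\le L_j$ for all $j\ge1$, and

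$$
\Delta(\varepsilon)\le(1+o(1))\,(\ln2)^{q_0}\prod_j(\varepsilon L_j)^{q_j}.\tag{23}
$$

Conversely, fix $\vartheta\in(0,1)$. Take $\tilde a_0=\ln2$ and $\tilde a_j=\vartheta L_j$ for $j\ge1$, and determine $b_j\ge0$ from $r_j=0$. Then $b_0=a_0$, and for small $\varepsilon$

$$
\frac{b_1}{\varepsilon}\le\varepsilon L_1^2\le\varepsilon^{\vartheta}=e^{-\tilde a_1},\qquad 
\frac{b_j}{\varepsilon}\le\frac{L_j^2}{L_{j-1}}\le L_{j-1}^{-\vartheta}=e^{-\tilde a_j}\quad(j\ge2).
$$

This point lies in $\mathcal F_\varepsilon$. Letting $\vartheta\uparrow1$ shows that (23) is an asymptotic equality.

For general rational $q$, choose a positive integer $M$ such that $Mq$ is integral with sum at least five, and construct (22) for $Mq$. Add a variable $z\in[0,1]$ and the constraint $z^M+f\le0$, and minimize $-z$. The new error is the $M$th root of the old one. Scaling the objective gives any constant $C$. □

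## 5. Final Remarks

For analytic data, the logarithm-exponential relaxation has three regimes on bounded sets. Its critical values are exact, converge exponentially, or converge at one of the rates (21). Under MPCC-MFCQ, KKT points can approach a point that is not strongly stationary only in the third regime, and their violation then stays above a power of $\varepsilon$. The quantity already used to stop the method therefore carries information about the quality of the limit.

The results are asymptotic and do not certify a single iterate. The exponent $N$ comes from a resolution of singularities, and we have found explicit thresholds only for affine constraints with an affine or quadratic objective. For polynomial data, it would be useful to bound $N$ in terms of the dimension and the degrees.
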